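# SWEEP: Balancing the Mining Phase of Parallel Frequent Itemset Discovery in O(log log p) Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random sampling frees Frequent Itemset Mining (FIM) from its dependence on the number of transactions, but the search through the itemsets remains. We study how many rounds of synchronization are needed to divide this search evenly among $p$ machines, each of which holds the data to be mined, for example a sample. Let $Q$ be the number of steps of a sequential depth-first miner, $n$ the number of items, and $\ell$ the length of the longest frequent itemset. For any fixed $\eta,\alpha>0$, our algorithm SWEEP uses $O(\log\log p)$ rounds and expected parallel time $(1+\eta)Q/p+O(n\ell p^{1+\alpha})$. It needs no estimate of $Q$, and it broadcasts only $p\,\mathrm{polylog}\,p$ itemsets. With a fixed number $r$ of rounds and $n\le p$, the additive overhead is $p^{O((\log n)^{1/r})}$. The method extends to closed itemsets.

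We prove nearly matching lower bounds for exact algorithms that access the data through support queries, when $(\log p)^4\le n\le p$. Linear speedup in a fixed number $r$ of rounds forces overhead $p^{\Omega((\log n/\log\log n)^{1/r})}$. Any polynomial speedup with polynomial overhead takes $\Omega(\log\log n)$ rounds. For one round we also give a lower bound under unrestricted access to the data, assuming the randomized Strong Exponential Time Hypothesis.

**Keywords:** MapReduce, Frequent Itemsets, Load Balancing, Round Complexity

## 1. INTRODUCTION

Finding the itemsets that occur in many transactions is a basic step in data analysis, and large instances are solved on clusters. Riondato, DeBrabant, Fonseca and Upfal [18] divide its cost into two parts. *Scanning* handles the transactions, and *mining* searches the space of itemsets. Their algorithm PARMA uses random samples to make scanning scale with the number of machines in two MapReduce rounds. Mining does not scale in the same way, because each reducer lists all the frequent itemsets of its own sample.

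The usual way to share the mining cost is to group itemsets by prefix and give each group to one machine, as PFP does [15]. The authors of PARMA point out that these groups can take very different times to mine, and that the proposed remedy [22] has no guarantee. The difficulty is that the cost of a group is unknown until the group has been mined. Dynamic schedulers avoid this difficulty by moving work whenever a machine becomes idle. MapReduce can move work only between rounds, and rounds are expensive.

We therefore ask whether mining can be made as parallel as PARMA makes scanning. Can a constant number of rounds give linear speedup on every instance whose cost exceeds a fixed polynomial in the numbers of items and machines? If not, how many rounds are needed?

For exact mining by support queries the first answer is no. The number of rounds needed, in the worst case over the number of items, is $\Theta(\log\log p)$. The upper bound comes from a property that general search trees lack: *every subset of an expensive prefix is an expensive prefix*. There are only about $p$ expensive prefixes of each length. This forces them to be short, and it lets us predict the longer ones from the shorter ones. The lower bound comes from a nested sequence of hidden sets of items. Finding each set takes almost as long as the whole sequential run, and the search for it is of little use until the previous one is known.

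Our contributions are the following.

1. We give an algorithm that, for any number $r$ of rounds, divides the work of a depth-first miner among $p$ machines within a factor $1+\eta$ in expectation, plus an additive overhead (Theorem 1). Every machine must be able to test itemsets. With $O(\log\log p)$ rounds, the overhead is nearly linear in $p$. The algorithm applies to every downward-closed family and to frequent closed itemsets.

2. We show that this trade-off is nearly optimal among exact algorithms that use support queries, for $(\log p)^4\le n\le p$ (Theorem 2 and Corollary 2). The number of rounds needed for polynomial overhead is determined up to a constant factor. For fixed $r$, the exponent of the overhead is determined up to a factor $O((\log\log n)^{1/r})$.

3. We show that, under the randomized Strong Exponential Time Hypothesis (SETH), reading the data directly does not rescue one-round algorithms. A static plan that guarantees linear speedup can cost almost as much to compute as the mining itself (Theorem 3).

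The results are asymptotic, and we report no experiments.

## 2. PREVIOUS WORK

Parallel versions of Apriori [1, 2] synchronize once for each itemset length. Several lengths can be handled together at the price of more candidates. Geerts, Goethals and Van den Bussche [9] bound this price using the Kruskal–Katona theorem. A jump from length $j$ to length $cj$ can raise the number of candidates to about its $c$-th power, which destroys linear speedup. We borrow the idea of such jumps, but apply it only to the small family of expensive prefixes.

PFP [15] and Dist-Eclat [17] partition a depth-first search in advance. The cost of the parts has been estimated from item frequencies [22], by selective sampling [8], and by sampling frequent itemsets [14]. To our knowledge, none of these methods has a worst-case guarantee of linear speedup that includes the cost of planning. Boley and Grosskreutz [6] show that the number of frequent itemsets is hard to approximate in time polynomial in the input. That does not settle our question, since a planner may use time close to $Q/p$.

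For general search trees, randomized work donation and work stealing give linear speedup up to a term for the depth [5, 12], and work stealing has been applied to closed itemsets [20]. These methods communicate throughout the run. The scheme closest to ours is the budgeted search of Avis and Jordan [4], in which a worker abandons a subtree after a set number of steps and returns the remainder. Avis and Devroye [3] analyze its number of restarts on random trees. We also interrupt long tasks and redistribute them. What is new is the rule for splitting them several levels ahead, and the resulting worst-case bound on rounds.

Measuring a miner by the itemsets it tests goes back to Mannila and Toivonen [16]. Karp, Upfal and Wigderson [11] prove round lower bounds for parallel search in downward-closed families by revealing one hidden layer per round, and our argument follows that pattern. Their problem is to find one maximal set, and each processor makes one query per round. Our machines list the whole family and may make long adaptive sequences of queries within a round.

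## 3. DEFINITIONS

Logarithms are in base 2. The items are $[n]=\{1,\dots,n\}$, with $n\ge2$. A *dataset* is a multiset of $N$ subsets of $[n]$, called *transactions*. The *support* $\sigma(X)$ of an itemset $X$ is the number of transactions containing it. Given $\theta\in(0,1]$, $X$ is *frequent* if $\sigma(X)\ge\theta N$.

**Definition 1.** A family $\mathcal F\subseteq2^{[n]}$ is *hereditary* if it contains $\emptyset$ and every subset of each of its members. A *test* decides whether a given set is in $\mathcal F$. We let $\ell$ be the largest size of a member, or 1 if $\mathcal F=\{\emptyset\}$.

The frequent itemsets form a hereditary family. A *prefix* of $X$ consists of its $i$ smallest items, for some $i\ge0$. We write $X^-$ for $X$ without its largest item, and put $\max\emptyset=0$. For $X\in\mathcal F$, the *extensions* and *candidates* of $X$ are

$$E(X)=\{a>\max X: X\cup\{a\}\in\mathcal F\},\qquad C(X)=\{a\in E(X^-):a>\max X\},$$

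with $C(\emptyset)=[n]$. Heredity gives $E(X)\subseteq C(X)$. Our sequential baseline is the depth-first search of Eclat [21].

**Definition 2.** The call $\mathrm{Visit}(X)$ outputs $X$ and tests $X\cup\{a\}$ for each $a\in C(X)$. These are the *own steps* of $X$. It then calls $\mathrm{Visit}(X\cup\{a\})$ for each $a\in E(X)$ in increasing order. We let $Q$ be the total number of steps (outputs and tests) of $\mathrm{Visit}(\emptyset)$.

The steps made during $\mathrm{Visit}(Y)$, including its recursive calls, form an interval $I(Y)$ of this run. Its length $w(Y)$ is the *weight* of $Y$. Two such intervals are disjoint unless one of the two sets is a prefix of the other. Note that $|\mathcal F|\le Q\le(n+1)|\mathcal F|$.

We use Shearer's inequality for the entropy $H$.

**LEMMA 1** ([7]). *Let $(y_1,\dots,y_k)$ be a random vector with finitely many values. Let $S_1,\dots,S_q\subseteq[k]$ cover each index at least $j$ times. Then $j\,H(y_1,\dots,y_k)\le\sum_t H((y_i)_{i\in S_t})$.*

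### 3.1 The Parallel Model

There are $p\ge2$ machines with a shared random string, and each can perform tests. For FIM this means that each holds the data to be mined. This is natural for a sample, whose size does not depend on the size of the original dataset.

Computation proceeds in *rounds*. Machines do not communicate within a round, and they may broadcast between rounds. In MapReduce, a round is a reduce phase and a broadcast is carried by the next shuffle. Every member of $\mathcal F$, and nothing else, must be output by some machine. The *parallel time* $T$ is the sum, over the rounds, of the largest number of tests and outputs made by one machine in that round. In a bound of the form $\mathbb E[T]\le O(Q/p)+A$, we call $A$ the *overhead*.

A sequential planner followed by independent mining is a one-round algorithm, since every machine can run the planner itself.

## 4. ALGORITHM

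We describe and analyze SWEEP for an arbitrary hereditary family. Section 4.4 applies it to samples, closed itemsets and association rules.

### 4.1 Design

**Tasks.** A *task* is a set $Y\in\mathcal F$, its *root*, together with a nonempty suffix of $I(Y)$. Its *size* is the length of the suffix. A task is described by $Y$, the set $Z$ that owns its next step, and the index of that step. From this description a machine can rebuild the recursion stack with at most $n(\ell+1)$ tests, by recomputing the extensions of the prefixes of $Z$.

To *split* a task with root $Y$, every machine computes $E(Y)$ with at most $n$ tests. If the task still contains the step that outputs $Y$, machine 1 performs it. The task is then replaced by its nonempty intersections with the intervals $I(Y\cup\{a\})$, $a\in E(Y)$, with roots $Y\cup\{a\}$. At most one of these starts in the middle of its interval.

**Windows.** Let $Y=\{y_1<\dots<y_k\}$ and $1\le j\le k$. The *$j$-windows* of $Y$ are the sets $\{y_t,\dots,y_{t+j-1}\}$ for $t=1,\dots,k$, with indices taken cyclically.

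**Parameters.** The user chooses a number of rounds $r\ge1$ and an accuracy $\eta\in(0,1]$. Put

$$\gamma=\frac{\eta}{21r},\qquad G=\left\lceil\frac{30}{\gamma^2}\ln\frac p\gamma\right\rceil,\qquad P=3Gp,\tag{1}$$

$$c=\min\left\{(2\log n)^{1/r},\ (2\log P)^{1/(r-1)}\right\},\tag{2}$$

where the second term is omitted if $r=1$. Thus $P=O(p(r/\eta)^2\log(pr/\eta))$. Define the *depths*

$$j_1=\left\lfloor\frac{c\log P}{\log n}\right\rfloor+1,\qquad j_{i+1}=\lfloor c\,j_i\rfloor+1.$$

The *final round* is the first round $i$ with $j_i\ge2\log P$. We have both $j_r\ge c^{r-1}$ and $j_r\ge c^r\log P/\log n$, so by (2) there are at most $r$ rounds.

### 4.2 Description

Initially there is one *pending* task, the whole of $I(\emptyset)$. Round $i$ has two stages.

**Stage 1: Splitting.** All machines perform the same computation, starting from the pending tasks.

- In round 1, they split every task whose root has fewer than $j_1$ items.
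- In round $i>1$, let $\mathcal R$ be the set of roots of the tasks left pending by round $i-1$. They split every task whose root $Y$ satisfies $j_{i-1}\le|Y|<j_i$ and has all its $j_{i-1}$-windows in $\mathcal R$.

The rule is also applied to newly created tasks, until no task qualifies.

**Stage 2: Mining.** The shared random string assigns each task to a machine, uniformly and independently. Each machine rebuilds stacks where needed and then works in *sweeps*. A sweep performs the next step of each of the machine's unfinished tasks.

In the final round, the machines sweep until all tasks are finished. In every other round, they draw a common value $g$ uniformly from $\{2G+1,\dots,3G\}$. A machine stops as soon as it has at most $g$ unfinished tasks, possibly before its first sweep, and broadcasts them. These are the new pending tasks, and there are at most $P$ of them.

The stopping rule needs no clock and no estimate of $Q$. Choosing $g$ at random makes it unlikely that some machines stop much earlier than others.

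### 4.3 Analysis

**THEOREM 1.** *Let $P$ and $c$ be as in (1) and (2). In the model of Section 3.1, on every hereditary family, SWEEP outputs each member exactly once, uses at most $r$ rounds, and broadcasts at most $P$ tasks per round. Its parallel time satisfies*

$$\mathbb E[T]\le(1+\eta)\frac Qp+O\big(rn(P^c+P\ell)\big).$$

The proof rests on the following property of the weights.

**LEMMA 2.** *If $Y'\subseteq Y\in\mathcal F$, then $w(Y')\ge w(Y)$.*

PROOF. This is clear if $Y'=\emptyset$, so assume otherwise. First, if $\emptyset\ne X'\subseteq X\in\mathcal F$, then $C(X)\subseteq C(X')$. Indeed, $(X')^-\subseteq X^-$. So any $a\in C(X)$ satisfies $a>\max X'$ and $(X')^-\cup\{a\}\subseteq X^-\cup\{a\}\in\mathcal F$.

Now $w(Y)$ is the sum of $1+|C(Y\cup Z)|$ over the sets $Z$ of items larger than $\max Y$ with $Y\cup Z\in\mathcal F$. For these $Z$, the sets $Y'\cup Z$ are distinct members of $\mathcal F$ with prefix $Y'$. Each has at least as many candidates as $Y\cup Z$. □

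Let $W=Q/(Gp)$, a quantity used only in the analysis. Call $Y\in\mathcal F$ *heavy* if $w(Y)>rW$. By Lemma 2, subsets of heavy sets are heavy. Sets of equal size have disjoint intervals, so there are fewer than $P$ heavy sets of each size. If a heavy set has $k\ge2$ items, then $2^{k/2}\le\binom k{\lfloor k/2\rfloor}<P$. Hence

$$\text{every heavy set has fewer than }2\log P\text{ items.}\tag{3}$$

**LEMMA 3.** *At most $4P^c$ tasks are split in each round.*

PROOF. The split tasks have distinct roots. In round 1 there are at most $\sum_{k<j_1}n^k\le2n^{j_1-1}\le2P^c$ possible roots.

In round $i>1$, put $j=j_{i-1}$, so that $j<2\log P$. Let $\mathcal S_k$ be the set of split roots of size $k$, where $j\le k\le cj$. If it is nonempty, let $(y_1,\dots,y_k)$ be a uniformly random member, in sorted order. Each of its $k$ windows lies in $\mathcal R$, so it takes at most $P$ values. Each index is in $j$ windows. Lemma 1 gives $j\log|\mathcal S_k|\le k\log P$. Therefore

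$$\sum_k|\mathcal S_k|\le\sum_{k\le cj}P^{k/j}\le\frac{P^c}{1-P^{-1/j}}\le\frac{P^c}{1-2^{-1/2}}\le4P^c.\qquad\square$$

Fix a round and everything that precedes its Stage 2. Order the tasks by decreasing size, and let $K_m(t)$ be the number of the first $t$ tasks that go to machine $m$. Call the round *balanced* if, for all $m$ and $t$,

$$|K_m(t)-t/p|\le\gamma\max\{t/p,\,G\}.\tag{4}$$

The *excess* of the round is the largest number of sweep steps made by a machine, minus the average number.

**LEMMA 4.** *Conditioned on everything that precedes its Stage 2, a round is balanced with probability at least $1-\gamma/p$. If the round is not final, then:*

1. *when it is balanced, at most $W$ steps of any one task are performed;*
2. $\mathbb E[\text{excess}\cdot\mathbf 1_{\text{balanced}}]\le19\gamma Q/p$.

PROOF. By Bernstein's inequality, (4) fails for given $m$ and $t$ with probability at most $2\exp(-\gamma^2\max\{t/p,G\}/3)$. Let $q=e^{-\gamma^2G/3}\le(\gamma/p)^{10}$. Summing over $t$ in blocks of length $Gp$, and then over $m$, bounds the failure probability by $6Gp^2q$. Since $G\le31p/\gamma^3$, this is at most $186(\gamma/p)^7\le\gamma/p$.

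Let $v(s)$ be the number of tasks of size at least $s$. Put $y_s=v(s)/p$ and $v_m(s)=K_m(v(s))$. The tasks are disjoint, so $\sum_{s\ge1}y_s\le Q/p$ and $s\,v(s)\le Q$. In a non-final round, machine $m$ performs sweep $s$ exactly when $v_m(s)>g$, and that sweep costs $v_m(s)$ steps.

Suppose the round is balanced. If $y_s<G$, then $v_m(s)\le2G<g$ for every $m$, and no machine performs sweep $s$. So a sweep that is performed has $v(s)\ge Gp$ and hence $s\le W$. This proves statement 1.

If $y_s\ge G$, every $v_m(s)$ lies between $(1-\gamma)y_s$ and $(1+\gamma)y_s$. The excess is at most the sum over $s$ of the largest cost of sweep $s$ minus its average cost. There are three cases.

- If $g<(1-\gamma)y_s$, all machines perform the sweep, and it contributes at most $\gamma y_s$.
- If $g\ge(1+\gamma)y_s$, no machine performs it.
- Otherwise it contributes at most $2y_s$.

The last case requires $y_s\le3G/(1-\gamma)\le4G$. It then occurs for at most $2\gamma y_s+1\le9\gamma G$ of the $G$ values of $g$. The expectation in statement 2 is therefore at most $\sum_s(\gamma+18\gamma)y_s\le19\gamma Q/p$. □

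**LEMMA 5.** *Suppose that the rounds before round $i$ are balanced.*

*(a) After Stage 1 of round $i$, every heavy root has exactly $j_i$ items.*

*(b) If round $i$ is balanced and not final, every heavy set with $j_i$ items is the root of a task left pending by round $i$.*

PROOF. Two facts follow from the splitting rule. Up to round $i$, no root has more than $j_i$ items. At any time, no root is a prefix of another root. We use induction on $i$.

Statement (a) is immediate for $i=1$. For $i>1$, suppose that a task with heavy root $Y$ and $|Y|<j_i$ survives Stage 1. It comes from a pending task whose root is a prefix of $Y$. That prefix is heavy, so it has $j_{i-1}$ items by (a) for round $i-1$. Thus $|Y|\ge j_{i-1}$. All $j_{i-1}$-windows of $Y$ are heavy, so they lie in $\mathcal R$ by (b) for round $i-1$. The task would therefore have been split, a contradiction.

For (b), let $Y$ be heavy with $|Y|=j_i$. Splits in rounds $1,\dots,i$ remove only own steps of sets with fewer than $j_i$ items, so they remove no step of $I(Y)$. In each of these rounds, a task can meet $I(Y)$ only if its root is a prefix of $Y$, and Stage 2 has at most one such task. By Lemma 4, at most $iW<w(Y)$ steps of $I(Y)$ have been performed by the end of round $i$. So some pending task has a prefix of $Y$ as its root. This root is heavy, and by (a) it equals $Y$. □

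PROOF OF THEOREM 1. At all times, each output step of the sequential run either has been performed exactly once or belongs to exactly one task. The final round finishes all tasks, so the output is correct. The bounds on rounds and broadcasts hold by construction.

By Lemma 3, splitting costs each machine $O(nP^c)$ steps per round. A task created in the current round that starts at the beginning of its interval needs only the extensions of its parent, which the split computed. Each pending task gives rise to at most one task of any other kind. So rebuilding stacks costs $O(nP\ell)$ per round.

It remains to bound the time spent in sweeps. No step is swept twice. Hence this time is never more than $Q$, and it is at most $Q/p$ plus the sum of the excesses. Some round is unbalanced with probability at most $r\gamma/p$, so that event contributes at most $r\gamma Q/p$ to the expectation.

Suppose all rounds are balanced. In the final round $j_i\ge2\log P$, so (3) and Lemma 5(a) show that no root is heavy. Every task then has size at most $rW$. By (4), the excess of the final round is at most

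$$\sum_{1\le s\le rW}\gamma(y_s+G)\le\gamma(1+r)\frac Qp.$$

Adding the bound of Lemma 4 for the other rounds, the expected time in sweeps is at most

$$\big(1+r\gamma+\gamma(1+r)+19\gamma(r-1)\big)\frac Qp\le(1+\eta)\frac Qp.\qquad\square$$

**COROLLARY 1.** *Fix $\eta\in(0,1]$ and $\alpha>0$. SWEEP achieves $\mathbb E[T]\le(1+\eta)Q/p+A$ in each of the following cases:*

1. *with $O(1+\log\log\min\{n,p\})$ rounds and $A=O(n\ell p^{1+\alpha})$;*
2. *for $n\le p$, with any fixed number $r$ of rounds and $A=p^{O((\log n)^{1/r})}$.*

PROOF. For statement 1, a number of rounds of this order makes $c\le1+\alpha/2$ in (2), while $P=p\,\mathrm{polylog}\,p$. For statement 2, use $c\le(2\log n)^{1/r}$ and $\ell\le n\le p$. □

### 4.4 Samples, Closed Itemsets and Association Rules

**Samples.** Let $d$ be the largest integer such that at least $d$ transactions have at least $d$ items. Riondato and Upfal [19] show that a random sample of $O(\varepsilon^{-2}(d+\log(1/\delta)))$ transactions preserves all frequencies within $\varepsilon/2$, with probability at least $1-\delta$. Mining it at threshold $\theta-\varepsilon/2$ then gives an $\varepsilon$-approximation in the sense of [18]. If the sample fits on one machine, the first map phase can draw it and send it to all $p$ reducers, which then run SWEEP. Both scanning and mining are then shared among the machines, and no aggregation of results is needed.

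**Closed itemsets.** The *closure* $\overline X$ of a frequent itemset $X$ is the intersection of the transactions that contain it. An itemset is *closed* if it equals its closure. Closed itemsets do not form a hereditary family, but suitable representatives do. The idea of using generators that are minimal in a fixed order is known [10]. We choose an order that makes the test cheap.

Let $\omega(X)=\sum_{a\in X}2^a$. Call a frequent itemset a *key* if it has the least $\omega$ among the itemsets with the same closure. Keys correspond one to one to frequent closed itemsets.

**LEMMA 6.** *The keys form a hereditary family, and two scans of the dataset decide whether an itemset is a key.*

PROOF. The empty set is a key. Let $Y\subseteq X$ with $X$ frequent, and suppose that $Y'$ has the same closure as $Y$ and $\omega(Y')<\omega(Y)$. Then $(X\setminus Y)\cup Y'$ occurs in the same transactions as $X$ and has smaller $\omega$. So subsets of keys are keys.

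For frequent $X$ and $a\in X$, let $X_a=\{b\in\overline X:b<a\}\cup\{b\in X:b>a\}$. Then $\omega(X_a)<\omega(X)$, so $X$ is not a key if some $X_a$ has closure $\overline X$. Conversely, suppose that $X'$ has closure $\overline X$ and smaller $\omega$. The largest item $a$ on which $X$ and $X'$ differ lies in $X$, and $X'\subseteq X_a\subseteq\overline X$. So $X_a$ has closure $\overline X$.

Thus $X$ is a key exactly when, for every $a\in X$, some transaction $\tau$ contains $X_a$ but not $a$. This condition on $\tau$ says that $X\setminus\tau=\{a\}$ and $a=\min(\overline X\setminus\tau)$. The first scan computes $\sigma(X)$ and $\overline X$. The second checks the condition, with each transaction certifying at most one item. □

Run SWEEP on the keys and output their closures. If there are $M$ frequent closed itemsets, Theorem 1 and Corollary 1 hold with $Q\le(n+1)M$ and $\ell\le\max\{1,\log M\}$. These bounds do not depend on the number of frequent itemsets or on the length of the closed ones.

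**Association rules.** The pairs of disjoint itemsets $(X,Y)$ with $X\cup Y$ frequent form a hereditary family on two copies of $[n]$. SWEEP therefore also balances the exhaustive generation of rules $X\Rightarrow Y$, with the confidence checked at each output step. Here $Q$ includes the rules that fail this check.

## 5. LOWER BOUNDS

### 5.1 Rounds and Speedup

A *support-query algorithm* learns about the dataset only by asking for exact supports $\sigma(X)$. Each query and each output is one step. Other computation is free, and so is unlimited communication between rounds. SWEEP on the frequent itemsets is such an algorithm.

**THEOREM 2.** *Let $\theta\in(0,1)$ and $\beta\in(0,1]$. Let $r,t\ge1$ and $D\ge32$ be integers such that*

$$D^{rt}\lceil\log D\rceil\le\tfrac14\log n\qquad\text{and}\qquad(\log p)^4\le n\le p^{\beta D/10}.$$

*Consider an $r$-round support-query algorithm on $p$ machines that, on every dataset with $n$ items, lists exactly the frequent itemsets with probability at least $2/3$. Then there is a dataset on which*

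$$Q\ge p^{\beta D/10}\qquad\text{and}\qquad\mathbb E[T]\ge\frac{Q}{2p^{\beta}(6rp)^{1/(t+1)}}.$$

We first show that supports need not reveal anything beyond membership.

**LEMMA 7.** *Let $\theta\in(0,1)$, and let $\mathcal F$ be a hereditary family whose members have at most $L$ items. There is a dataset whose frequent itemsets are $\mathcal F$, and in which $\sigma(X)$ depends only on $n$, $L$, $\theta$, $|X|$ and whether $X\in\mathcal F$.*

PROOF. Take each $\tau\in\mathcal F$ as a transaction with multiplicity

$$\sum_{X\in\mathcal F,\ X\supseteq\tau}(-1)^{|X\setminus\tau|}(2n)^{L-|X|}.$$

At most $n^i$ terms have $|X\setminus\tau|=i$. So this integer is at least $(2n)^{L-|\tau|}(1-\sum_{i\ge1}2^{-i})=0$. By Möbius inversion, the support of $X$ is $(2n)^{L-|X|}$ if $X\in\mathcal F$, and zero otherwise. In particular there are $N_0=(2n)^L$ transactions.

Add $z$ copies of $[n]$, where $z$ is the largest integer with $(1-\theta)z<\theta N_0$. Then $z<\theta(N_0+z)\le z+1$, so exactly the members of $\mathcal F$ are frequent. □

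PROOF OF THEOREM 2.

*The instance.* Let $h=rt$, and let $b_a=D^{h-a}\lceil\log D\rceil$ for $0\le a<h$. Let $k$ be the largest multiple of $b_0$ that is at most $(\beta D/5)\log p$. Since $b_0\le\frac14\log n\le(\beta D/40)\log p$, we have

$$2^k\ge p^{\beta D/10}\ge n.$$

Define

$$\kappa_a=k/b_a,\quad u_a=2^{b_a}u_{a+1}\quad(0\le a<h),\qquad\kappa_h=\infty,\quad u_h=k+1.$$

The hypotheses give $D\le(\log n)/20\le n^{1/4}/5$ and $\log p\le n^{1/4}$. So $k+1\le\sqrt n$, and $u_0\le(k+1)2^{2b_0}\le n$.

Let $U_0=[u_0]$, and let $U_{a+1}$ be a uniformly random subset of $U_a$ of size $u_{a+1}$. For $0\le a\le h$, put

$$\mathcal F_a=\{X: X\subseteq U_{a'}\text{ and }|X|<\kappa_{a'}\text{ for some }a'\le a\}.$$

This family depends only on $U_0,\dots,U_a$. Our instance is the dataset of Lemma 7 for $\mathcal F=\mathcal F_h$ and $L=k+1$. A support query on it is equivalent to a test.

*The sequential cost.* Clearly $Q\ge2^{k+1}$. For an upper bound, consider a test other than the $n$ tests of single items. The tested set is the union of two members of $\mathcal F$ of some common size $z$, and it has size $z+1$. Let $a$ be least with $z<\kappa_a$. Both members lie in $U_a$, so the tested set is a subset of $U_a$ with at most $\kappa_a$ items. Every output also has this form for some $a$, and no set is tested twice.

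For $a<h$, the number of such subsets is at most

$$\left(\frac{eu_a}{\kappa_a}\right)^{\kappa_a}=2^k\left(\frac{eu_{a+1}}{\kappa_a}\right)^{\kappa_a}\le2^k\left(2eb_a\,2^{b_a/(D-1)}\right)^{k/b_a}\le2^{k+4k/D}.$$

The last step uses $\log(2eb_a)/b_a\le2/D$, which holds because $b_a\ge D\log D$ and $2e\log D\le D$. For $a=h$ there are $2^{k+1}$ subsets. Since $n\le2^k$ and $k/D\ge b_0/D\ge5h$,

$$Q\le(2h+5)\,2^{k+4k/D}\le2^{k+5k/D}\le2^kp^\beta.\tag{5}$$

*Deep sets.* For $1\le a\le h$, call $X$ *$a$-deep* if $X\subseteq U_a$ and $|X|\ge\kappa_{a-1}$. We use four facts.

- (D1) An $a$-deep set is $a'$-deep for all $1\le a'\le a$.
- (D2) For $a'\ge a$, the families $\mathcal F_{a'}$ and $\mathcal F_{a-1}$ differ only on $a$-deep sets.
- (D3) Given $U_0,\dots,U_{a-1}$, a fixed set is $a$-deep with probability at most $(u_a/u_{a-1})^{\kappa_{a-1}}=2^{-k}$.
- (D4) At least $2^k$ members of $\mathcal F$ are $h$-deep, because $\kappa_{h-1}\le k/2$.

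*Progress in one round.* Put $x=(6rp)^{-1/(t+1)}$ and $B=2^kx$. Fix the random choices of the algorithm, and stop any machine that attempts more than $B$ steps in a round. Say that a machine *touches* a set if it tests or outputs it. In the *ideal run*, the tests of round $i$ are answered according to $\mathcal F_{it}$ instead of $\mathcal F$.

Fix a round $i$ and a machine, and let $a=(i-1)t$. For $1\le z\le t+1$ with $a+z\le h$, let $A_z$ be the event that this machine touches an $(a+z)$-deep set in round $i$ of the ideal run. Let $A_0$ be the sure event. We claim that

$$\Pr(A_z)\le x^z.\tag{6}$$

Condition on $U_0,\dots,U_{a+z-1}$. This fixes the state of the machine at the start of round $i$. Run the machine from that state with answers from $\mathcal F_{a+z-1}$. This auxiliary run is fixed by the conditioning, and it touches at most $B$ sets. By (D2), it touches the same sets as the ideal run, up to and including the first $(a+z)$-deep one. So $A_z$ holds exactly when the auxiliary run touches an $(a+z)$-deep set. By (D3), this has conditional probability at most $B2^{-k}=x$.

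By (D1), $A_z\subseteq A_{z-1}$. For $z>1$, the first $(a+z-1)$-deep set is touched no later than the first $(a+z)$-deep set. So $A_{z-1}$ can also be read from the auxiliary run, and it is fixed by the conditioning. Hence $\Pr(A_z)\le x\Pr(A_{z-1})$, which proves (6).

*Conclusion.* By (6), with probability at least $1-(r-1)px^{t+1}$, no machine touches an $(it+1)$-deep set in any round $i<r$ of the ideal run. In that case the real and ideal runs coincide by (D2), and no $h$-deep set is output before round $r$ by (D1).

The expected number of $h$-deep sets output in round $r$ of the ideal run is at most $px^tB$. By Markov's inequality, this number reaches $2^k$ with probability at most $px^{t+1}$. By (D4), the algorithm is therefore both correct and finished within time $B$ with probability at most $rpx^{t+1}=1/6$.

This bound survives averaging over the random choices of the algorithm. Since the algorithm is correct with probability at least $2/3$, we get $\Pr(T>B)\ge1/2$. So $\mathbb E[T]\ge B/2$ for some choice of $U_1,\dots,U_h$, and (5) completes the proof. □

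**COROLLARY 2.** *Fix $\theta\in(0,1)$ and $\rho\in(0,1]$. Let $p$ be large and $(\log p)^4\le n\le p$. Suppose that an $r$-round support-query algorithm, correct as in Theorem 2, has $\mathbb E[T]\le O(Q/p^\rho)+A(n,p)$ on all datasets.*

1. *If $A(n,p)\le(np)^{O(1)}$, then $r=\Omega(\log\log n)$.*
2. *If $\rho>1/2$ and $r$ is fixed, then $A(n,p)\ge p^{\Omega((\log n/\log\log n)^{1/r})}$.*

PROOF. For statement 1, let $A\le p^K$ for a constant $K$. Take $\beta=\rho/3$, $t=\lceil3/\rho\rceil$, and a constant $D\ge32$ with $\beta D/10\ge K+2$. If $r\le(\log\log n)/(2t\log D)$, Theorem 2 applies. It gives a dataset with $Q\ge p^{K+2}$ and $\mathbb E[T]\ge Q/p^{2\rho/3+o(1)}$, a contradiction.

For statement 2, take $t=1$, $\beta=(\rho-1/2)/2$ and $D=\lfloor(\log n/(4\log\log n))^{1/r}\rfloor$. The term $O(Q/p^\rho)$ is negligible against the bound of Theorem 2. Hence $A\ge\Omega(Q/p)\ge\Omega(p^{\beta D/10-1})$. □

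These two statements correspond to the two statements of Corollary 1. Taking $n=p$ shows that $\Theta(\log\log p)$ rounds are necessary and sufficient for linear speedup with polynomial overhead in this model. Also, for every fixed $r$ and in the stated range of $n$, SWEEP with $r+1$ rounds has smaller worst-case overhead than any $r$-round support-query algorithm with linear speedup.

### 5.2 One Round with Direct Access to the Data

The datasets in Theorem 2 are large, and an algorithm holding a small sample can do more than ask for supports. For one round we show, conditionally, that this extra power does not give cheap load balancing. We use the following result of Karthik and Manurangsi [13, Theorems 1.4 and 4.3].

*Assuming SETH, for every $\zeta>0$ there is a constant $a$ such that the closest pair, in Hamming distance, among $M$ binary vectors of dimension $(\log M)^a$ cannot be found in time $O(M^{2-\zeta})$.*

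Their reduction gives the same conclusion for randomized algorithms under randomized SETH.

**THEOREM 3.** *Assume randomized SETH, and fix $\rho>1/2$, $\xi>0$ and $K\ge1$. Let each machine be a random-access machine that receives the whole dataset and the threshold. No one-round algorithm, for all $p$ and all inputs, lists exactly the frequent itemsets with probability at least $2/3$ while its slowest machine has expected running time*

$$O\Big(\big(Q/p^\rho+(Q^{1-\xi}+n)\,p^K\big)(N\log Q)^K\Big).$$

PROOF. Suppose that such an algorithm exists. We may assume $\rho\le1$ and $\xi\le1/2$. Below, $\tilde O$ hides factors polylogarithmic in $M$.

Append to each vector its complement. Treat the vectors as items and the coordinates as transactions. The support of a pair is then the original dimension minus its Hamming distance. By trying all thresholds, it suffices to find a frequent pair among $M$ items, if one exists, when $N=\tilde O(1)$.

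Assume first that at most one pair is frequent. Replace each item by $\lambda=\lceil\log M\rceil$ identical copies, so that $n=\lambda M$. A frequent itemset now consists of copies of one item, or of copies of both items of the frequent pair. Call the second kind *mixed*. If the pair exists, there are $(2^\lambda-1)^2\ge M^2/4$ mixed sets. In either case there are $O(M^2)$ frequent itemsets, and those with at least two items have at most $2\lambda$ candidates each. Thus $Q=\tilde O(M^2)$.

Take $p=\lceil M^{\xi/(K+1)}\rceil$. By Markov's inequality there is $L=\tilde O(M^2/p^\rho)$ such that, with probability at least $1/2$, the algorithm is correct and every machine stops within time $L$. If the pair exists, at least $M^2/(4L)$ machines then output a mixed set.

Simulate $\lceil8pL/M^2\rceil$ uniformly random machines for time $L$ each, with a common shared string, and verify any pair that they reveal. This finds the pair with constant probability and never reports an infrequent pair. It takes time $\tilde O(M^2/p^{2\rho-1})=\tilde O(M^{2-\zeta})$, where $\zeta=(2\rho-1)\xi/(K+1)$.

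We now remove the assumption. If at least $M^{1/4}$ pairs are frequent, testing $\tilde O(M^{7/4})$ random pairs finds one with high probability. Otherwise at most $2M^{1/4}$ items lie in frequent pairs. Assign the items independently and uniformly to $\lceil\sqrt M\rceil$ groups. With probability $1-o(1)$, all groups have size $O(\sqrt M)$, and the groups containing a fixed frequent pair contain no other such item. Run the procedure above on the union of every two groups, not necessarily distinct. The total time is $\tilde O(M^{2-\zeta/2})$.

Running both methods, with repetitions, solves the closest pair problem in time $\tilde O(M^{7/4}+M^{2-\zeta/2})$. The exponent does not depend on $a$, which contradicts [13]. □

## 6. CONCLUSIONS

When every machine holds the data to be mined, the mining phase of FIM can be divided almost perfectly in $O(\log\log p)$ rounds. The overhead is nearly linear in $p$, and the number of itemsets communicated does not depend on the size of the output. For exact mining by support queries, asymptotically fewer rounds cannot guarantee even polynomial speedup with polynomial overhead. In this model, the lack of guarantees for static partitioning noted in [18] cannot be repaired by better estimates of the work.

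Three questions remain open. For fixed $r$, our exponents differ by a factor $O((\log\log n)^{1/r})$. Our lower bounds concern exact mining of the given data, so the slack of an $\varepsilon$-approximation might save rounds, as might direct access to the data when more than one round is allowed. Finally, we have not addressed the replication needed for exact mining of a dataset that does not fit on one machine.

## 7. REFERENCES

[1] R. Agrawal and J. C. Shafer. Parallel mining of association rules. *IEEE TKDE*, 8(6), 1996.

[2] R. Agrawal and R. Srikant. Fast algorithms for mining association rules in large databases. VLDB '94.

[3] D. Avis and L. Devroye. An analysis of budgeted parallel search on conditional Galton-Watson trees. arXiv:1703.10731.

[4] D. Avis and C. Jordan. mplrs: A scalable parallel vertex/facet enumeration code. arXiv:1511.06487.

[5] R. D. Blumofe and C. E. Leiserson. Scheduling multithreaded computations by work stealing. *J. ACM*, 46(5), 1999.

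[6] M. Boley and H. Grosskreutz. Approximating the number of frequent sets in dense data. *Knowl. Inf. Syst.*, 21(1), 2009.

[7] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43(1), 1986.

[8] S. Cong, J. Han, J. Hoeflinger, and D. Padua. A sampling-based framework for parallel data mining. PPoPP '05.

[9] F. Geerts, B. Goethals, and J. Van den Bussche. Tight upper bounds on the number of candidate patterns. *ACM TODS*, 30(2), 2005.

[10] T. Hamrouni, S. Ben Yahia, and E. Mephu Nguifo. Succinct minimal generators: theoretical foundations and applications. *Int. J. Found. Comput. Sci.*, 19(2), 2008.

[11] R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *J. Comput. Syst. Sci.*, 36(2), 1988.

[12] R. M. Karp and Y. Zhang. Randomized parallel algorithms for backtrack search and branch-and-bound computation. *J. ACM*, 40(3), 1993.

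[13] Karthik C. S. and P. Manurangsi. On closest pair in Euclidean metric: monochromatic is as hard as bichromatic. ITCS '19; arXiv:1812.00901.

[14] R. Kessl. Static load balancing of parallel mining of frequent itemsets using reservoir sampling. MLDM '11.

[15] H. Li, Y. Wang, D. Zhang, M. Zhang, and E. Y. Chang. PFP: Parallel FP-Growth for query recommendation. RecSys '08.

[16] H. Mannila and H. Toivonen. Levelwise search and borders of theories in knowledge discovery. *Data Min. Knowl. Discov.*, 1(3), 1997.

[17] S. Moens, E. Aksehirli, and B. Goethals. Frequent itemset mining for big data. IEEE Big Data '13.

[18] M. Riondato, J. A. DeBrabant, R. Fonseca, and E. Upfal. PARMA: A parallel randomized algorithm for approximate association rules mining in MapReduce. CIKM '12.

[19] M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. arXiv:1111.6937.

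[20] K. Yoshizoe, A. Terada, and K. Tsuda. Redesigning pattern mining algorithms for supercomputers. arXiv:1510.07787.

[21] M. J. Zaki. Scalable algorithms for association mining. *IEEE TKDE*, 12(3), 2000.

[22] L. Zhou, Z. Zhong, J. Chang, J. Li, J. Huang, and S. Feng. Balanced parallel FP-Growth with MapReduce. YC-ICT '10.
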